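# Matrix completion with an overestimated rank: the mean-field Gaussian approximation attains the counting threshold at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $N\times M$ matrix ($N\le M$) of rank $K$ by a Bayesian factorization model whose rank $R$ may be far too large. The true factors are Gaussian, and the observed positions form a random biregular pattern with fixed degrees of at least three. The large system limit is followed by the limit of small noise $\sigma$. We prove that the global minimizer of the mean-field free energy, a Gaussian distribution with diagonal covariance, recovers the matrix once the number of observations exceeds $K(N+M)$. It retains exactly $K$ components, and its mean predicts all but a vanishing fraction of the entries to within $\sigma^{1-o(1)}$. This holds uniformly in $R\ge K$, even when $R$ grows with $N$. With fewer than $K(N+M)$ observations, no estimator succeeds. The approximation can therefore outperform the distribution it approximates. For fixed $R$, the exact posterior does not concentrate near the truth with fewer than $RN+KM$ observations, and for large $R$ its mode fails at every fixed degree. The results concern global optimization, and no efficient algorithm is claimed.

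*Keywords*: matrix completion, matrix factorization, variational Bayes, singular models

## 1. Introduction

An $N\times M$ matrix of rank $K$ has about $K(N+M)$ degrees of freedom, and this count is the natural benchmark for completing it from a sample of its entries. In applications $K$ is unknown. Nuclear norm minimization does not need it [2], and recovers an incoherent square matrix exactly from $O(KN\log N)$ entries [3, 4]. That guarantee does not apply when each row contains a bounded number of observations.

Results at the counting bound generally assume the correct rank. The bound appears as the noiseless transition in the replica analysis of [5] and in the algebraic theory of completability [6]. Peled [7] recently proved that the analogous count gives the asymptotic rank of the rigidity matrix of a random regular graph.

In practice one fits a product $UV^{\mathsf T}$ of generous width $R$. Okajima and Kabashima [1] derived a Gaussian parameterized belief propagation for this model on sparse biregular patterns, related to the algorithm studied in [8]. They closed with a reservation. The model is singular [9, 10], so its posterior is far from Gaussian, and they considered the Gaussian form theoretically suboptimal. They asked what the singularity does to factorized Gaussian approximations.

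The best-known such approximation is variational Bayes [11, 12]. For fully observed matrices, its global solution is explicit and prunes components [13], and conditions for exact rank recovery are known [14]. With missing entries, Alquier and Ridgway [15] bounded the risk of a tempered version with a hierarchical prior. Their bound contains logarithmic factors and does not locate a threshold. Xin and Wipf [16] related an empirical Bayes objective, with a learned covariance, to rank minimization, and observed recovery near the counting bound numerically. For exact sampling, Alexander et al. [17] proved that a random fitting factorization generalizes poorly at large width.

This study answers the question of [1] for the entrywise mean-field approximation, with a fixed Gaussian prior, Gaussian true factors and small noise on random biregular patterns. Its global optimum attains the counting threshold $K(N+M)$ for every $R\ge K$, without being given $K$. The exact posterior of the same model fails below $RN+KM$ observations. Between these two values, the Gaussian is indeed very far from the posterior, and it is the Gaussian that recovers the matrix.

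The proof develops the description-length reading of variational Bayes [18]. We show that a solution with low free energy yields a short description of the data. The data admit no description shorter than the true one, and the case of equality forces exactly $K$ components. A stability inequality, valid down to the counting bound, then identifies the matrix.

Section 2 defines the estimators and states the results. Section 3 analyzes the mean-field solution, and Section 4 compares it with the exact posterior and its mode. Section 5 lists what remains open. The appendices establish the properties of the random pattern on which these sections rely.

## 2. The Estimators

### 2.1. Setting

Fix integers $K\ge1$ and $r\ge c\ge3$. The set $\Omega$ of observed positions is uniform among patterns with $r$ entries in each row and $c$ in each column. We regard it as a bipartite graph and put
$$n=|\Omega|,\qquad a=1/r=N/n,\qquad b=1/c=M/n .$$
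Averages over $\Omega$ and over all $NM$ positions are written $\langle\cdot\rangle_\Omega$ and $\langle\cdot\rangle_{\rm all}$.

The true matrix is $X^0=U^0(V^0)^{\mathsf T}$. Its factors have $K$ columns of independent standard Gaussian entries and are independent of $\Omega$. We observe $y_{ij}=x^0_{ij}+z_{ij}$ on $\Omega$, where
$$\langle z_{ij}^2\rangle_\Omega\le2\sigma^2. \tag{1}$$
By *Gaussian noise* we mean independent $\mathcal N(0,\sigma^2)$ variables.

The model uses factors $U,V$ with $R\ge K$ columns and with rows $\mathbf u_i,\mathbf v_j$. Writing $\gamma$ for the standard Gaussian measure in any dimension, its posterior is
$$P(dU,dV\mid Y)=\frac1Z\exp\Big[-\frac1{2\sigma^2}\sum_{(i,j)\in\Omega}(y_{ij}-\mathbf u_i\cdot\mathbf v_j)^2\Big]\gamma(dU,dV). \tag{2}$$
This is the posterior of [1] with $\beta^{-1}=\lambda=\sigma^2$. Its mode minimizes, for this value of $\lambda$,
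$$\sum_{(i,j)\in\Omega}(y_{ij}-\mathbf u_i\cdot\mathbf v_j)^2+\lambda\big(\|U\|_F^2+\|V\|_F^2\big). \tag{3}$$

We measure errors on a logarithmic scale. Let $L=\log(1/\sigma)$ and
$$\ell(s)=2\log(1+|s|/\sigma),\qquad \mathcal E(D)=\langle\ell(D_{ij})\rangle_{\rm all},\qquad \mathcal E_\Omega(D)=\langle\ell(D_{ij})\rangle_\Omega . \tag{4}$$
The function $\ell$ is subadditive, and concave on $[0,\infty)$. Two matrices are *$\delta$-close* if at most a fraction $\delta$ of their entries differ by more than $\delta$.

"With high probability" (w.h.p.) refers to $N\to\infty$ with $K,c,r,\sigma$ fixed. The constants $C$ depend only on $K,c,r$ unless stated otherwise, and $\sigma$ is always small in terms of them. We use without comment that the empirical moments of the true factors are bounded w.h.p., and that Gaussian noise satisfies (1) w.h.p.

### 2.2. Derivation of the mean-field free energy

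Let $\mathcal Q$ be the set of distributions under which the $2R$ columns of $U$ and $V$ are independent. The mean-field approximation minimizes, over $q\in\mathcal Q$,
$$F(q)={\rm KL}(q\|\gamma)+\frac1{2\sigma^2}\,\mathbb E_q\sum_{(i,j)\in\Omega}(y_{ij}-\mathbf u_i\cdot\mathbf v_j)^2={\rm KL}\big(q\,\|\,P(\cdot\mid Y)\big)-\log Z. \tag{5}$$
Denote the means of the entries by $\bar u_{ik},\bar v_{jk}$ and their standard deviations by $s_{ik},t_{jk}$. The prediction is $\hat X=\mathbb E_qUV^{\mathsf T}=\sum_k\hat X^k$, where $\hat x^k_{ij}=\bar u_{ik}\bar v_{jk}$.

The expected squared residual depends only on these moments. For given moments, ${\rm KL}(q\|\gamma)$ is smallest for independent Gaussian entries. Hence
$$\frac{F(q)}n\ge\frac{\langle(y_{ij}-\hat x_{ij})^2\rangle_\Omega}{2\sigma^2}+\sum_{k=1}^R\big\langle g(\bar u_{ik},\bar v_{jk},s_{ik},t_{jk})\big\rangle_\Omega, \tag{6}$$
with equality exactly for a Gaussian with diagonal covariance. Here
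$$g(u,v,s,t)=a\Big[\psi(s)+\frac{u^2}2\Big]+b\Big[\psi(t)+\frac{v^2}2\Big]+\frac{s^2t^2+s^2v^2+u^2t^2}{2\sigma^2}, \tag{7}$$
and $\psi(s)=(s^2-1)/2-\log s\ge0$. The right-hand side of (6) is coercive in the means and the logarithms of the standard deviations, so $F$ has a minimizer.

### 2.3. Recovery thresholds

**Theorem 1.** *Suppose that $n>K(N+M)$, that is, $K/r+K/c<1$. There are $C$ and $\sigma_0>0$, depending only on $K,c,r$, such that the following holds w.h.p. for each $\sigma\le\sigma_0$. For every $R\ge K$, every noise satisfying (1), and every $q\in\mathcal Q$ with $F(q)\le\min_{\mathcal Q}F+nL^{2/3}$:*

*(a) The errors of the mean and of a sample satisfy*
$$\mathcal E(\hat X-X^0)\le CL^{2/3},\qquad \mathbb E_q\,\mathcal E(UV^{\mathsf T}-X^0)\le C(L^{2/3}+R).$$

*(b) There is a set $S$ of exactly $K$ components such that*
$$\sum_{k\notin S}\mathcal E(\hat X^k)\le CL^{2/3},\qquad \mathcal E(\hat X^k)\ge2L-CL^{2/3}\quad(k\in S).$$

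By Markov's inequality, the fraction of entries of $\hat X$ with error above $\sigma^{1-\epsilon}$ is at most $C/(\epsilon L^{1/3})$. Part (b) recovers the rank as the number of components with $\mathcal E(\hat X^k)\ge L$. The noise may be non-Gaussian and may depend on $\Omega$ and $X^0$.

The second theorem shows that the threshold is optimal, and that the other two natural estimators of this model miss it.

**Theorem 2.** *In each case below there are $\delta,\sigma_0>0$ such that the conclusion holds for every $\sigma\le\sigma_0$. They depend only on $K,c,r$, and in (b) also on $R$.*

*(a) Let $n<K(N+M)$, with Gaussian noise. For every estimator, the probability of being $\delta$-close to $X^0$ tends to zero.*

*(b) Let $R\ge K$ be fixed and $n<RN+KM$, with Gaussian noise. W.h.p., the posterior probability that $UV^{\mathsf T}$ is $\delta$-close to $X^0$ is at most $e^{-n}$.*

*(c) Let $R\ge K+rc$. W.h.p., for every $\lambda>0$ and every noise satisfying (1), no global minimizer of (3) has $UV^{\mathsf T}$ $\delta$-close to $X^0$.*

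For example, take $K=10$ and $M=2N$, the dimensions used in [1]. The mean-field solution succeeds for $c\ge16$, whatever $R\ge10$ is. With $R=50$, the exact posterior fails for every $c\le34$.

## 3. Recovery by the Mean-Field Approximation

Throughout this section, $\kappa=K(a+b)<1$.

### 3.1. Properties of the observation pattern

Let $\nu$ be the law of a random endpoint of a uniformly chosen edge. Define $\Theta(p)=p^2/2$ for $|p|\le1$ and $\Theta(p)=|p|-1/2$ otherwise.

**Lemma 3.** *W.h.p., every function $\phi$ on the vertices with $\nu$-median zero satisfies*
$$\mathbb E_\nu|\phi|\le C\langle|\phi_i-\phi_j|\rangle_\Omega,\qquad \mathbb E_\nu\Theta(\phi)\le C\langle\Theta(\phi_i-\phi_j)\rangle_\Omega. \tag{8}$$

*Proof.* The second largest adjacency eigenvalue is w.h.p. at most $\sqrt{r-1}+\sqrt{c-1}+o(1)$ [19], while the largest is $\sqrt{rc}$. The conductance is therefore bounded below, and integration over level sets gives the first inequality.

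For the second we use the extrapolation argument of [20]. Apply the first inequality to ${\rm sgn}(\phi)\Theta(\phi)$. Across an edge, this function changes by at most $pw$, where $p=|\phi_i-\phi_j|$ and $w=\min\{1,\max(|\phi_i|,|\phi_j|)\}$. For any $\epsilon>0$,
$$pw\le C_\epsilon\Theta(p)+\epsilon w^2\le C_\epsilon\Theta(p)+2\epsilon[\Theta(\phi_i)+\Theta(\phi_j)].$$
For small $\epsilon$, the last term is absorbed into the left-hand side. ∎

The next proposition is proved in Appendix A. It states that fits of rank $K$ are stable and that the data are incompressible.

**Proposition 4.** *For each small $\sigma$ the following statements hold.*

*(i) W.h.p., all factors $U,V$ with $K$ columns and with $W=(\|U\|_F^2+\|V\|_F^2)/n\le L$ satisfy*
$$\mathcal E(UV^{\mathsf T}-X^0)\le C\big[1+W+\mathcal E_\Omega(UV^{\mathsf T}-X^0)\big].$$

*(ii) For every $C_0$ there is $C_1$, independent of $\sigma$, with the following property. Choose a list of at most $e^{n(\kappa L-C_1)}$ vectors in $\mathbb R^\Omega$, without reference to $U^0,V^0$. Then w.h.p. no member $X'$ has $\mathcal E_\Omega(X'-X^0)\le C_0$.*

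### 3.2. The cost of a single component

Let $(s_0,t_0)$ minimize $g(0,0,s,t)$, and let $g_0$ be the minimum. This is the cost per edge of an unused component. For one component, whose index we suppress, define
$$\chi_{ij}=g(\bar u_i,\bar v_j,s_i,t_j)-g_0,\qquad \Delta_{ij}=\log\frac{s_it_j}{s_0t_0}.$$
Put $T=L^{2/3}$ and $\eta=e^{-T}$. The component is *active* at row $i$ if $|\bar u_i|\ge\eta^2$ and $s_i\le\sigma/\eta^2$. Activity at column $j$ is defined in the same way from $\bar v_j$ and $t_j$.

**Lemma 5.** *We have $a(L-1)\le g_0\le aL+1/2$ and $\sigma\sqrt{a/2}\le s_0t_0\le\sigma$. On every edge,*
$$\chi_{ij}\ge\frac{a\bar u_i^2+b\bar v_j^2}2+\frac{s_i^2\bar v_j^2+\bar u_i^2t_j^2}{2\sigma^2}+\frac a4\Theta(\Delta_{ij}),\qquad \ell(\bar u_i\bar v_j)\le C\chi_{ij}. \tag{9}$$
*If the component is active at either endpoint, then*
$$\chi_{ij}\ge bL-CT+\frac{a\bar u_i^2+b\bar v_j^2}2. \tag{10}$$
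*Finally, when (8) holds,*
$$\langle\Theta(\Delta_{ij})\rangle_{\rm all}+\langle\ell(\bar u_i\bar v_j)\rangle_{\rm all}\le C\langle\chi_{ij}\rangle_\Omega. \tag{11}$$

*Proof.* Each of the three terms of $g(0,0,s,t)$ is convex in $(\log s,\log t)$. Stationarity gives
$$a(1-s_0^2)=b(1-t_0^2)=s_0^2t_0^2/\sigma^2=:\omega .$$
Since $a\le b$, we have $s_0\le t_0$. Thus $s_0^2\le s_0t_0\le\sigma\le1/2$ and $\omega\in[a/2,a]$. It follows that $g_0\ge a[\psi(s_0)+\psi(t_0)]\ge a(L-1)$. The choice $(s,t)=(\sigma,1)$ gives the upper bound on $g_0$.

The difference $g(0,0,s,t)-g_0$ is the sum of the first-order Taylor remainders of the three convex terms. The remainder of $s^2t^2/2\sigma^2$ is $\frac\omega2(e^{2\Delta}-1-2\Delta)\ge\frac a4\Theta(\Delta)$. This proves the first inequality of (9).

Now let $(i,j')$ and $(i',j)$ be edges. That inequality gives
$$\frac{|\bar u_i\bar v_j|}\sigma=\frac{|\bar u_i|t_{j'}}\sigma\cdot\frac{|\bar v_j|s_{i'}}\sigma\cdot\frac\sigma{s_{i'}t_{j'}}\le C(\chi_{ij'}+\chi_{i'j})\,e^{|\Delta_{i'j'}|}.$$
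Treating $|\Delta_{i'j'}|\le1$ and $|\Delta_{i'j'}|>1$ separately, we obtain
$$\ell(\bar u_i\bar v_j)\le C\big[\chi_{ij'}+\chi_{i'j}+\Theta(\Delta_{i'j'})\big]. \tag{12}$$
The case $i'=i$, $j'=j$ completes (9).

For (11), write $\Delta_{ij}=\phi_i-\phi_j$ with $\phi_i=\log(s_i/s_0)$ and $\phi_j=-\log(t_j/t_0)$. Subtract a median and use (8), together with $\Theta(p+p')\le2\Theta(p)+2\Theta(p')$. This bounds the first term of (11). For the second, average (12) over a uniform pair $(i,j)$ and uniform neighbors $j'$ of $i$ and $i'$ of $j$. By regularity, $(i',j')$ is again a uniform pair.

If the component is active at $i$, then $a\psi(s_i)\ge aL-CT$. Moreover, for every $t>0$,
$$b\psi(t)+\frac{\bar u_i^2t^2}{2\sigma^2}\ge-b\log t-\frac b2+\frac{\eta^4t^2}{2\sigma^2}\ge bL-CT .$$
Subtracting $g_0$ gives (10). Activity at $j$ is treated in the same way. ∎

By (10), a component that is used at a vertex pays about $bL$ on every edge at that vertex.

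### 3.3. Proof of Theorem 1

All the events used below depend only on $\Omega,U^0,V^0$. This gives the uniformity in $R$, in the noise and in $q$. Write $\chi^k_{ij}$ for the cost of component $k$, and $S_v$ for the set of components that are active at vertex $v$.

**Step 1: the budget.** Consider a trial Gaussian whose first $K$ components have the true factors as means and have $s=t=\sigma$. Give the other components mean zero and standard deviations $(s_0,t_0)$. Its free energy is at most $n(Rg_0+bKL+C)$, by (1), (6) and $g_0\ge a(L-1)$. Hence the given $q$ satisfies
$$\frac{\langle(y_{ij}-\hat x_{ij})^2\rangle_\Omega}{2\sigma^2}+\sum_k\langle\chi^k_{ij}\rangle_\Omega\le bKL+CT. \tag{13}$$
Let $m=\langle|S_i\cup S_j|\rangle_\Omega$ and $\bar W=(\|\bar U\|_F^2+\|\bar V\|_F^2)/n$. From (9) and (10),
$$\sum_k\langle\chi^k_{ij}\rangle_\Omega\ge(bL-CT)\,m+\bar W/2 . \tag{14}$$
In particular, $m\le K+CT/L$.

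**Step 2: a short description of the data.** Call an edge *good* if $\sum_k\chi^k_{ij}\le L^3$ and $|x^0_{ij}-\hat x_{ij}|\le\sigma L^{3/2}$. By (1) and (13), the other edges form a fraction of at most $C/L^2$. On a good edge, (9) and (10) give
$$|\bar u_{ik}|,|\bar v_{jk}|\le CL^{3/2},\qquad s_{ik}|\bar v_{jk}|,\ t_{jk}|\bar u_{ik}|\le C\sigma L^{3/2},\qquad|S_i\cup S_j|\le CL^2.$$
Consequently, $|\hat x^k_{ij}|\ge\eta$ on a good edge implies $k\in S_i\cap S_j$. For $|p|\le\eta$, concavity gives $|p|\le\eta\,\ell(p)$. Thus, by (9),
$$\sum_{k\notin S_i\cap S_j}|\hat x^k_{ij}|\le C\eta L^3\quad\text{on good edges.}$$

At each vertex that meets a good edge, round the active means to the grid $\eta\mathbb Z$. At the other vertices, replace them by zero. Denote the results by $u',v'$, and define
$$x'_{ij}=\sum_{k\in S_i\cap S_j}u'_{ik}v'_{jk}\qquad((i,j)\in\Omega).$$
On good edges, $|x'_{ij}-x^0_{ij}|\le\sigma_1:=\eta L^4$. On all edges, $|x'_{ij}|\le CL^5$.

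Let $\mathcal E^1_\Omega$ denote the loss (4) with $\sigma_1$ in place of $\sigma$. A good edge contributes at most $2\log2$ to it, and any other edge contributes at most $CL+2|x^0_{ij}|$. Therefore
$$\mathcal E^1_\Omega(X'-X^0)\le C_0$$
for a constant $C_0$.

**Step 3: counting the descriptions.** Let $p=\sum_v|S_v|$, and list each $S_v$ in increasing order. The vector $X'$ is determined by three kinds of data:

- the sizes $|S_v|$, with at most $2^{p+N+M}$ choices;
- for each edge, the positions occupied by $S_i\cap S_j$ in the lists $S_i$ and $S_j$, with at most $2^{rp}$ choices in total;
- the rounded values, with at most $(CL^{3/2}/\eta)^p$ choices.

The labels of the components are not needed, so this count does not involve $R$.

Put $p_0=n(\kappa-C_2\log L/T)$. The vectors arising from all data with $p\le p_0$ form a list that does not depend on $U^0,V^0$. Its size is at most
$$\exp[p_0(T+C\log L)+Cn].$$
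Since $\log(1/\sigma_1)=T-4\log L$, a large constant $C_2$ makes this size admissible in Proposition 4(ii) at scale $\sigma_1$. By Step 2, it follows that $p>p_0$. As $\log L/T\le CT/L$, we conclude that
$$\langle a|S_i|+b|S_j|\rangle_\Omega=p/n\ge K(a+b)-CT/L. \tag{15}$$

**Step 4: exactly $K$ components survive.** We have
$$(a+b)m-p/n=\langle a|S_j\setminus S_i|+b|S_i\setminus S_j|\rangle_\Omega .$$
Together with (13)–(15), this gives
$$|m-K|+\langle|S_i\triangle S_j|\rangle_\Omega\le CT/L,\qquad\bar W\le CT. \tag{16}$$

Let $S$ consist of the components that are active on a vertex set of $\nu$-measure above $1/2$. The function $v\mapsto\mathbf 1\{k\in S_v\}$ has median $\mathbf 1\{k\in S\}$. Applying (8) to each such function and summing over $k$, we obtain
$$\mathbb E_\nu|S_v\triangle S|\le CT/L. \tag{17}$$
Thus the integer $|S|$ is within $CT/L$ of $K$, and so $|S|=K$.

By (10) and (17), the components in $S$ use at least $bKL-CT$ of the budget (13). What remains satisfies
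$$\frac{\langle(y_{ij}-\hat x_{ij})^2\rangle_\Omega}{2\sigma^2}+\sum_{k\notin S}\langle\chi^k_{ij}\rangle_\Omega\le CT. \tag{18}$$
Now (9) and (11) give
$$\sum_{k\notin S}\big[\mathcal E_\Omega(\hat X^k)+\mathcal E(\hat X^k)\big]\le CT. \tag{19}$$
For $k\in S$, (17) shows that $|\hat x^k_{ij}|\ge\eta^4$ at all but a fraction $CT/L$ of the positions. Hence $\mathcal E(\hat X^k)\ge2L-CT$, which proves (b).

**Step 5: the mean.** Put $\hat X^S=\sum_{k\in S}\hat X^k$. By (1), (18), (19) and subadditivity, $\mathcal E_\Omega(\hat X^S-X^0)\le CT$. The factors of $\hat X^S$ have $K$ columns, and (16) bounds their norms. Proposition 4(i) therefore gives $\mathcal E(\hat X^S-X^0)\le CT$. Adding (19) proves the first bound in (a).

**Step 6: samples.** Jensen's inequality and subadditivity give
$$\mathbb E_q\,\ell(u_{ik}v_{jk}-\hat x^k_{ij})\le\ell(s_{ik}t_{jk})+\ell(s_{ik}\bar v_{jk})+\ell(\bar u_{ik}t_{jk}). \tag{20}$$
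First let $k\notin S$, and suppress $k$. For a neighbor $i'$ of $j$,
$$s_it_j\le\sigma e^{|\Delta_{ij}|},\qquad s_i|\bar v_j|\le\sigma\sqrt{2\chi_{i'j}}\;e^{|\Delta_{ij}|+|\Delta_{i'j}|},$$
and a symmetric bound holds for $|\bar u_i|t_j$. By (9) and (11), the average of (20) over all positions is at most $C(1+\langle\chi^k\rangle_\Omega)$. By (18), these terms sum to at most $C(R+T)$.

Next let $k\in S$, and use $\ell(sw)\le\ell(s)+2\log(1+|w|)$. At an active row, $\ell(s_i)\le CT$. At the remaining fraction $CT/L$ of rows, $\ell(s_i)\le2L+2\log(1+s_i)$. The same bounds hold for columns. By (7) and (13), the empirical second moments of $s,t,\bar u,\bar v$ are at most $CL$. The average of (20) is therefore at most $CT$. Summing over $k$ completes the proof. ∎

## 4. Comparison with the Exact Posterior and Its Mode

### 4.1. The exact posterior

In this subsection $R$ is fixed, and constants may depend on it. We first show that w.h.p.
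$$Z\ge\sigma^ne^{-Cn}. \tag{21}$$

Split $U=(U^1,U')$ and $V=(V^1,V')$ after the first $K$ columns, and put $X^1=U^1(V^1)^{\mathsf T}$. Given $V'$, the restriction of $U'(V')^{\mathsf T}$ to $\Omega$ is a centered Gaussian vector. Let $\Sigma$ be its covariance plus $\sigma^2I$. Integrating over $U'$ gives
$$Z=\sigma^n\,\mathbb E_{V'}\mathbb E_{X^1}(\det\Sigma)^{-1/2}\exp\big[-\tfrac12(Y-X^1)^{\mathsf T}\Sigma^{-1}(Y-X^1)\big],$$
where matrices are restricted to $\Omega$. Call $V'$ *admissible* if ${\rm tr}\,\Sigma\le Cn$. For a suitable $C$, this has probability at least $1/2$.

Fix an admissible $V'$, and tile $\mathbb R^\Omega$ by the images of unit cubes under $\Sigma^{1/2}$. W.h.p., $X^0$ lies in a fixed centered ball of radius $C\sqrt n$. The tiles meeting this ball are contained in the image under $(I+\Sigma)^{1/2}$ of a ball of radius $C'\sqrt n$. By the arithmetic–geometric mean inequality, this image has volume at most $e^{Cn}$. There are thus at most $e^{Cn}(\det\Sigma)^{-1/2}$ such tiles.

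Except with probability $e^{-n}$, a vector $X^0$ in the ball therefore lies in a tile of probability at least $e^{-(C+1)n}(\det\Sigma)^{1/2}$. The vector $X^1$ has the same law as $X^0$, and when it lies in this tile, the quadratic form above is at most $6n$. By Fubini's theorem and Markov's inequality, w.h.p. this argument applies to at least half of the admissible $V'$. This proves (21).

**Proof of Theorem 2(b).** Since $\ell(p)\le p^2/2\sigma^2+2$, condition (1) bounds the likelihood factor in (2) by
$$\exp[-n\mathcal E_\Omega(UV^{\mathsf T}-X^0)+Cn].$$
Let $\mathcal D=\{\|U\|_F^2+\|V\|_F^2\le L^2n\}$. Its complement has prior mass at most $e^{-L^2n/4+Cn}$.

The hypothesis reads $Ra+Kb>1$. By Lemmas A1 and A2(ii), the integral of the likelihood factor over the $\delta$-close configurations in $\mathcal D$ is at most
$$\exp\big[-n\big(L+C^{-1}\log(1/\delta)-C\big)\big].$$
Divide by (21), and choose first $\delta$ and then $\sigma_0$ small. ∎

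**Proof of Theorem 2(a).** Take $R=K$, so that (2) is the true conditional law of the factors. Let $w$ be the conditional probability, given the data, that an estimate is $\delta/2$-close to $X^0$. The truth and a posterior sample are conditionally independent with the same law. They are therefore $\delta$-close with probability at least $\mathbb Ew^2$. By (b), $\mathbb Ew^2\to0$. ∎

These bounds also quantify the quality of the approximation. For $n>K(N+M)$, (6), (14) and (16) give $\min F\ge(RN+KM)L-CnL^{2/3}$. By (5) and (21), the minimizer satisfies
$${\rm KL}\big(q\,\|\,P(\cdot\mid Y)\big)\ge(RN+KM-n)L-CnL^{2/3}.$$
Throughout $K(N+M)<n<RN+KM$, the divergence is thus at least of order $nL$, although $q$ recovers the matrix.

### 4.2. The posterior mode

**Proof of Theorem 2(c).** We construct an exact fit of small norm. Put $\theta=(M/N)^{1/4}\ge1$. The factors $\theta U^0$ and $V^0/\theta$ satisfy
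$$\tfrac12(\|U\|_F^2+\|V\|_F^2)=(K+o(1))\sqrt{NM}.$$
Set to zero the rows of $\theta U^0$ for which $|\mathbf u_i^0|>4\sqrt{rK}$. Let $\mathbf e_i\in\mathbb R^r$ be the resulting residual of the observations in row $i$.

Color the rows with at most $rc$ colors, so that rows sharing a column have different colors, and add one component per color. If $\mathbf e_i\neq0$, give row $i$ the entry $|\mathbf e_i|^{1/2}$ in the component of its color. In the same component, give each neighbor $j$ the entry $e_{ij}/|\mathbf e_i|^{1/2}$. All other new entries are zero. This fits the data exactly and increases $\frac12(\|U\|_F^2+\|V\|_F^2)$ by $\sum_i|\mathbf e_i|$.

A deleted row saves at least $|\mathbf u_i^0|^2/2$. Apart from the noise, its expected cost given $\mathbf u_i^0$ is at most $|\mathbf u_i^0|\sqrt{rK}\le|\mathbf u_i^0|^2/4$. The noise costs at most $C\sigma N$ in total. Each of the terms involved depends on boundedly many others, so the law of large numbers applies. For small $\sigma$, w.h.p. our exact fit satisfies
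$$\tfrac12(\|U\|_F^2+\|V\|_F^2)\le(K-\epsilon_0)\sqrt{NM}, \tag{22}$$
where $\epsilon_0=\epsilon_0(K,c,r)>0$. Since its residual is zero, every minimizer of (3) also satisfies (22).

Suppose that such a minimizer is $\delta$-close to $X^0$. Set to zero its rows and columns with $|\mathbf u_i|>H$ or $|\mathbf v_j|>H$, which form a fraction of at most $C/H^2$. The resulting matrix $\tilde X$ has nuclear norm at most $(K-\epsilon_0)\sqrt{NM}$. The bounded fourth moment of the true entries gives
$$\|\tilde X-X^0\|_F^2/(NM)\le\delta^2+2\delta H^4+C(\delta+H^{-2})^{1/2}.$$
This is arbitrarily small if we choose first $H$ large and then $\delta$ small. On the other hand,
$$\|\tilde X\|_*\|X^0\|_{\rm op}\ge\|X^0\|_F^2-\|X^0\|_F\|\tilde X-X^0\|_F,$$
with $\|X^0\|_{\rm op}\sim\sqrt{NM}$ and $\|X^0\|_F^2\sim KNM$. This contradicts the bound on the nuclear norm. ∎

## 5. Conclusion

For Gaussian factors on random biregular patterns, the mean-field Gaussian approximation at low noise recovers both the matrix and its rank above $K(N+M)$ observations. This threshold is optimal, and overestimating the rank does not change it. The exact posterior fails up to $RN+KM$ observations, and its mode fails at every fixed degree when the rank is generous. In this setting, the discrepancy between a singular posterior and its factorized approximation improves recovery.

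Several questions remain. Theorem 1 concerns approximate global minimizers and does not show that an iterative method finds one. It does not cover a full $R\times R$ covariance for each row, nor the moment-matching iteration of [1]. Its loss controls all but a vanishing fraction of the entries, but not the unclipped mean squared error. Theorem 2(b) concerns concentration of the posterior and makes no claim about the posterior mean. The critical case $n=K(N+M)$ and irregular patterns are also left open.

## Appendix A. The Bethe functional at small noise

We bound a first moment by an operator norm, as is done for finite spin systems in [21]. The required estimate is a mixed-norm relative of the $L^p$ bounds for the Radon transform [22].

Here $R$ is fixed, constants may depend on it, and $d=K+R$. Attach to the vertices the vectors $A_i=(\mathbf u_i^0,\mathbf u_i)$ and $B_j=(-\mathbf v_j^0,\mathbf v_j)$. Then $A_i\cdot B_j$ is the error at position $(i,j)$. We abbreviate $\mathcal E=\mathcal E(UV^{\mathsf T}-X^0)$, and likewise $\mathcal E_\Omega$. As before, $\mathcal D=\{\|U\|_F^2+\|V\|_F^2\le L^2n\}$.

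### A.1. First moment

Partition each of $\mathbb R^K$ and $\mathbb R^R$ into finitely many pieces. The region where all coordinates lie in $[-1/\sigma,1/\sigma]$ is cut into cubes of side at most $\sigma^2$, and its complement is one *outer* piece. Products of pieces are the *cells* of $\mathbb R^d$. A cell is outer if either factor is outer.

The *type* of $(U,V)$ is the empirical law, over $\Omega$, of the pair of cells containing $(A_i,B_j)$. The number of types is polynomial in $n$. To a type we associate a law $\mu$ of $(A,B)$: draw a pair of cells from the type, and then draw independent standard Gaussians conditioned on these cells. Let $I$ be the mutual information under $\mu$, and let $D_A,D_B$ be the divergences of its marginals from $\gamma$. Define
$$\mathcal B(\mu)=I+aD_A+bD_B+\mathbb E_\mu\ell(A\cdot B).$$

**Lemma A1.** *W.h.p. the following hold.*

*(i) The set of $(U,V)$ of any given type has $\gamma$-measure at most $e^{-n(I+aD_A+bD_B-1)}$.*

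*(ii) For every type that occurs, the density $\rho_A=d\mu_A/d\gamma$ satisfies $\int\rho_A(\mathbf u^0,\mathbf u)\,\gamma(d\mathbf u)\le2$ for all $\mathbf u^0$.*

*(iii) On $\mathcal D$, we have $|\mathcal E_\Omega-\mathbb E_\mu\ell|\le C$ and $|\mathcal E-\mathbb E_{\mu_A\otimes\mu_B}\ell|\le C$. If also $UV^{\mathsf T}$ is $\delta$-close to $X^0$ and $\sigma$ is small in terms of $\delta$, then $\mu_A\otimes\mu_B(|A\cdot B|>2\delta)\le2\delta$.*

*Proof.* (i) Draw both the true factors and $(U,V)$ from $\gamma$. The row and column cell frequencies take prescribed values with probability at most $e^{-ND_A-MD_B}$. In the configuration model, a table of edge counts $n_{\alpha\beta}$ with the corresponding margins $n_\alpha,n_\beta$ has probability
$$\frac{\prod_\alpha n_\alpha!\prod_\beta n_\beta!}{n!\prod_{\alpha,\beta}n_{\alpha\beta}!}\le n^{O(1)}e^{-nI}.$$
For fixed degrees, conditioning on a simple graph costs a constant factor. Markov's inequality and a union bound over types give (i).

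(ii) By the law of large numbers, the frequency of each piece among the $\mathbf u_i^0$ is at most twice its Gaussian probability.

(iii) Within a pair of non-outer cells, $A\cdot B$ varies by at most $C\sigma$. On $\mathcal D$, a fraction of at most $CL^2\sigma^2$ of the vertices lie in outer cells. The mean square of $\ell$ is at most $CL^2$, both for the actual vectors and for the conditioned Gaussians. By the Cauchy–Schwarz inequality, the outer cells contribute $O(1)$ to each average. Both claims follow. ∎

### A.2. Fourier estimate

**Lemma A2.** *Let $\mu$ be as in Lemma A1(ii), and fix $0<a'\le b'\le1/2$. Put $\kappa'=Ra'+Kb'$, and define $\mathcal B'$ like $\mathcal B$, with $a',b'$ in place of $a,b$. Constants may depend on $a',b'$.*

*(i) If $\kappa'<1$, then $\mathcal B'\ge\kappa'L-C$.*

*(ii) If $\kappa'>1$ and $\mu_A\otimes\mu_B(|A\cdot B|>\delta)\le\delta\le1$, then $\mathcal B'\ge L+C^{-1}\log(1/\delta)-C$.*

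*Proof.* Let $f_A=\rho_A^{1-a'}$ and $f_B=\rho_B^{1-b'}$, and set
$$\Phi(\tau)=\mathbb E_{\gamma\otimes\gamma}\big[f_A(A)f_B(B)e^{\mathrm i\tau A\cdot B}\big].$$
We have ${\rm KL}(\mu\|\gamma\otimes\gamma)=I+D_A+D_B$ and
$$e^{-\ell(s)}\le\frac1{1+s^2/\sigma^2}=\frac\sigma2\int e^{\mathrm i\tau s-\sigma|\tau|}\,d\tau .$$
The Gibbs variational inequality therefore gives
$$e^{-\mathcal B'}\le\mathbb E_{\gamma\otimes\gamma}\big[f_Af_Be^{-\ell(A\cdot B)}\big]\le\sigma\int_0^\infty|\Phi(\tau)|e^{-\sigma\tau}d\tau. \tag{A.1}$$

On $\mathbb R^m$, consider the operator $f\mapsto\int f(w)e^{\mathrm i\tau u\cdot w}\gamma(dw)$. Its norm from $L^1(\gamma)$ to $L^\infty(\gamma)$ is at most one. By Plancherel's theorem, its norm on $L^2(\gamma)$ is at most $|\tau|^{-m/2}$. Interpolation gives norm at most $|\tau|^{-m\theta}$ from $L^{1/(1-\theta)}(\gamma)$ to $L^{1/\theta}(\gamma)$, for $0<\theta\le1/2$.

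Put $p_A=1/(1-a')$ and $p_B=1/(1-b')$, so that $p_A\le p_B\le1/b'$. Define
$$G(\mathbf u^0,\mathbf v)=\int f_B(w,\mathbf v)e^{\mathrm i\tau\mathbf u^0\cdot w}\gamma(dw).$$
Applying the operator bound with $m=K$ and $\theta=b'$ for each $\mathbf v$ yields $\|G\|_{p_B}\le|\tau|^{-Kb'}$. Next fix $\mathbf u^0$ and apply it with $m=R$ and $\theta=a'$. Hölder's inequality and Lemma A1(ii) give
$$\Big|\iint f_A(\mathbf u^0,\mathbf u)G(\mathbf u^0,\mathbf v)e^{\mathrm i\tau\mathbf u\cdot\mathbf v}\gamma(d\mathbf u)\gamma(d\mathbf v)\Big|\le2|\tau|^{-Ra'}\|G(\mathbf u^0,\cdot)\|_{p_B}.$$
Integrating over $\mathbf u^0$, we obtain
$$|\Phi(\tau)|\le\min\{\Phi(0),\,2|\tau|^{-\kappa'}\},\qquad\Phi(0)\le1. \tag{A.2}$$
Part (i) follows from (A.1) and (A.2).

If $\kappa'>1$, these bounds give $e^{-\mathcal B'}\le C\sigma\Phi(0)^{1-1/\kappa'}$. They also show that $A\cdot B$ has a density bounded by $C$ under the measure $f_Af_B\,\gamma\otimes\gamma$. The set $\{|A\cdot B|\le\delta\}$ thus has mass at most $C\delta$ under this measure. For its complement, write $f_Af_B=(\rho_A\rho_B)^{1-b'}\rho_A^{b'-a'}$. Hölder's inequality bounds its mass by $\delta^{1-b'}$. Hence $\Phi(0)\le C\sqrt\delta$, which proves (ii). ∎

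### A.3. Proof of Proposition 4

Take $R=K$, so that $d=2K$. For a type occurring in $\mathcal D$, put $\zeta=\mathcal B-\kappa L$. Lemma A2(i) gives $\zeta\ge-C$.

Choose a small fixed $\epsilon>0$, and apply the same lemma with $(a',b')=(1+\epsilon)(a,b)$ and with $(a',b')=(a-\epsilon,b-\epsilon)$. These choices are allowed because $b\le1/3$ and $\kappa<1$. They give, respectively,
$$aD_A+bD_B\ge\kappa L-C(1+\zeta_+),\qquad D_A+D_B\le dL+C(1+\zeta_+).$$
The first inequality implies $I+\mathbb E_\mu\ell\le C(1+\zeta_+)$. Lemma B1 below and Lemma A1(iii) then give $\mathcal E\le C(1+\zeta_+)$.

Thus $\mathcal B\ge\kappa L-C+\epsilon_1\mathcal E$ for a constant $\epsilon_1>0$. Summing over types with Lemma A1, we find that w.h.p.
$$\int_{\mathcal D}e^{-n\mathcal E_\Omega+\epsilon_1n\mathcal E}\,d\gamma\le e^{-n(\kappa L-C)}. \tag{A.3}$$

(i) The box of side $\sigma$ around the given $(U,V)$ lies in $\mathcal D$. Its Gaussian measure is at least $e^{-n(\kappa L+C+W)}$. On this box, entry $(i,j)$ of the product changes by at most $C\sigma(1+|\mathbf u_i|+|\mathbf v_j|)$. Hence $\mathcal E$ and $\mathcal E_\Omega$ change by at most $C(1+W)$. Restricting (A.3) to the box proves (i).

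(ii) Fix $\Omega$, and let $\mathcal G$ be the set of true factors that lie in $\mathcal D$ and satisfy (A.3). W.h.p. the true factors belong to $\mathcal G$. For a fixed $X'$, consider the members of $\mathcal G$ with $\mathcal E_\Omega(X'-X^0)\le C_0$. Any two of them are within $2C_0$ of each other in the loss $\mathcal E_\Omega$. If there are any, apply (A.3) with one of them as the truth. This shows that their total Gaussian measure is at most $e^{-n(\kappa L-C-2C_0)}$. A union bound with $C_1=C+2C_0+1$ completes the proof. ∎

## Appendix B. From observed positions to all positions

**Lemma B1.** *Suppose that $\Omega$ satisfies (8), and let $\mu$ come from an assignment of cells to its vertices. With*
$$\Lambda=1+I+\mathbb E_\mu\ell(A\cdot B)+(D_A+D_B-dL)_+,$$
*we have $\mathbb E_{\mu_A\otimes\mu_B}\ell(A\cdot B)\le C\Lambda$.*

*Proof.* We attach an ellipsoid to each vertex and show that neighboring ellipsoids nearly agree. Write $h$ for differential entropy. Since the Gaussian density is at most one,
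$$h(A)+h(B)\ge-D_A-D_B\ge-dL-\Lambda. \tag{B.1}$$
The sampled vectors below have a joint density bounded by a multiple of the Gaussian density, so all the expectations are finite. We repeatedly bound an entropy by the cross-entropy with a chosen density.

**Random determinants.** Given $A$, draw $B_1,\dots,B_{d+1}$ independently from the conditional law of $B$. Let $J_l$ be the absolute determinant of the $d$ vectors other than $B_l$, and put $J_*=\max_lJ_l$.

Conditionally on the $B_l$, map $A$ to its inner products with the $d$ vectors that attain $J_*$. Using the density $e^{-\ell}/2\sigma$ for each inner product gives
$$h(A)-(d+1)I\le h(A\mid B_1,\dots,B_{d+1})\le(d+1)\mathbb E_\mu\ell+d\log(2\sigma)-\mathbb E\log J_*.$$
With (B.1), this becomes
$$\mathbb E\log J_*\le h(B)+C\Lambda. \tag{B.2}$$

Write $B_{d+1}=\sum_{l\le d}\xi_lB_l$, so that $|\xi_l|=J_l/J_{d+1}$. Put $\Gamma=\mathbb E\log(J_*/J_{d+1})$. Exchangeability gives $\mathbb E\log|\xi_l|=0$ and $\mathbb E\,|\log|\xi_l||\le2\Gamma$. Using the density $(16d|\xi|)^{-1}\exp(-|\log|\xi||/4d)$, we get $h(\xi_l)\le C+\Gamma/2d$. Therefore
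$$h(B)-I=h(B_{d+1}\mid A,B_1,\dots,B_d)\le\mathbb E\log J_{d+1}+\sum_lh(\xi_l)\le\mathbb E\log J_*-\Gamma/2+C.$$
Comparison with (B.2) gives $\Gamma\le C\Lambda$.

Define $Q=(\sum_{l\le d}B_lB_l^{\mathsf T})^{-1}$, a random matrix generated from $A$. Then
$$A^{\mathsf T}Q^{-1}A=\sum_{l\le d}(A\cdot B_l)^2,\qquad B_{d+1}^{\mathsf T}QB_{d+1}=|\xi|^2\le d\,(J_*/J_{d+1})^2,\qquad \det Q=J_{d+1}^{-2}.$$
If $(A,B)\sim\mu$ and $Q$ is generated from $A$ independently of $B$, it follows that
$$\mathbb E\,\ell\big(\sqrt{A^{\mathsf T}Q^{-1}A}\big)+\mathbb E\log(1+B^{\mathsf T}QB)\le C\Lambda,\qquad-\tfrac12\mathbb E\log\det Q\le h(B)+C\Lambda. \tag{B.3}$$

**Neighboring ellipsoids.** Given $B$, draw a conditionally independent copy $A'$ of $A$, and generate $Q'$ from $A'$. The pairs $(B,Q)$ and $(B,Q')$ have the same law, and $I(B;Q,Q')\le2I$. Use the density proportional to $\det(Q+Q')^{1/2}[1+B^{\mathsf T}(Q+Q')B]^{-d}$. By (B.3),
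$$h(B)-2I\le h(B\mid Q,Q')\le-\tfrac12\mathbb E\log\det(Q+Q')+C\Lambda.$$
Combining this with the last inequality of (B.3) gives
$$\mathbb E\big[\log\det(Q+Q')-\tfrac12\log\det Q-\tfrac12\log\det Q'\big]\le C\Lambda.$$
If $\lambda_l$ are the eigenvalues of $Q^{-1}Q'$, the bracket equals $\sum_l\log(\lambda_l^{1/2}+\lambda_l^{-1/2})\ge\frac12\sum_l|\log\lambda_l|$. Hence
$$\mathbb E\,{\rm dist}(Q,Q')\le C\Lambda,\qquad{\rm dist}(Q,Q'):=\|\log(Q^{-1/2}Q'Q^{-1/2})\|_F. \tag{B.4}$$

**Propagation through the graph.** Independently at each row, draw $\tilde A_i$ from the Gaussian conditioned on its cell, and generate $Q_i$ from it. Independently at each column, draw $\tilde B_j$ in its cell, and generate $Q_j$ from it by the rule used for $Q'$. On a uniform edge, these variables have the joint law just analyzed. On a uniform pair, $(\tilde A_i,\tilde B_j)$ has law $\mu_A\otimes\mu_B$.

We use three facts about positive definite matrices [23, chapter 6]:

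- ${\rm dist}$ is a metric that is invariant under congruence;
- $\|\log Q-\log Q'\|_F\le{\rm dist}(Q,Q')$;
- every finite weighted family can be moved by a congruence so that the weighted mean of its logarithms is zero, by moving its barycenter to the identity.

Following the barycenter argument of [24], make this normalization with the weights $\nu$, for each realization of the matrices. The first inequality of (8) also holds for functions of mean zero, with twice the constant. Applying it to each entry of $\log Q_v$ gives
$$\langle{\rm dist}(Q_i,Q_j)\rangle_{\rm all}\le2\,\mathbb E_\nu\|\log Q_v\|_F\le C\langle{\rm dist}(Q_i,Q_j)\rangle_\Omega .$$
The two outer expressions do not depend on the normalization. By (B.4), the expectation of the left-hand side is at most $C\Lambda$.

Finally, for every pair $(i,j)$, the Cauchy–Schwarz inequality gives
$$(\tilde A_i\cdot\tilde B_j)^2\le(\tilde A_i^{\mathsf T}Q_i^{-1}\tilde A_i)\,(\tilde B_j^{\mathsf T}Q_j\tilde B_j)\,e^{{\rm dist}(Q_i,Q_j)}.$$
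Consequently,
$$\ell(\tilde A_i\cdot\tilde B_j)\le\ell\Big(\sqrt{\tilde A_i^{\mathsf T}Q_i^{-1}\tilde A_i}\Big)+\log(1+\tilde B_j^{\mathsf T}Q_j\tilde B_j)+{\rm dist}(Q_i,Q_j).$$
Averaging over all pairs and using (B.3) completes the proof. ∎
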